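\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\Kr}{Kr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Image}{Image}
\DeclareMathOperator{\Solve}{Solve}

\begin{document}
\title{Exact least squares with scalar states on fixed grid networks in nearly diameter-plus-dimension time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the number of communication rounds needed to solve an $m\times n$ least squares problem when each agent of a grid network knows one matrix entry and keeps a constant number of scalar states. The network is fixed and synchronous. Its row and column graphs are arbitrary strongly connected graphs of diameter at most $D$, and the agents know their indices, $m$, $n$ and $D$. Directed graphs also require constant-size routing tables, which are computed once and do not depend on the data. Firstly, we give a deterministic algorithm that, in exact arithmetic, finds the minimum-norm least squares solution and decides solvability for every matrix in $O((D+\nu\log D)\log 2\nu)$ rounds, where $\nu=\min\{m,n\}$. The corresponding guarantee for conjugate gradients is $O(D\nu)$. Secondly, we prove two lower bounds in the worst case over networks. Deterministic exact arithmetic algorithms with constant-size messages need $\Omega(D+\nu)$ rounds, even with unlimited memory. For $m=n$ and $3\le D\le n/3$, linear algorithms with local coefficients and polynomially many states need $\Omega(Dn/\log n)$ rounds, even for constant accuracy. Up to logarithmic factors, the cost is therefore the sum of diameter and dimension, and such linear algorithms must pay their product.
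\end{abstract}

\begin{IEEEkeywords}
Distributed algorithms, least squares, grid networks, finite-time computation, round complexity
\end{IEEEkeywords}

\section{Introduction}
Large linear equations arise in estimation and data fitting, and their data are often spread over a network. In the usual distributed formulation, each agent knows some complete rows of $Ax=b$ and maintains an estimate of the whole vector $x$. Consistent equations are solved in this way in \cite{MLM}, and least squares problems in \cite{WZMC,Yang}. The method in \cite{Yang} also recovers the solution in finite time from a stored sequence of states. In all these algorithms, the memory of an agent grows with the number of unknowns.

To remove this growth, Wang, Mou and Anderson \cite{WMA} partition the matrix by both rows and columns. Huang and Meng \cite{HM} extend the approach to least squares. In their grid network, an agent knows one entry of $A$ and controls three scalar states, and every row and column may have its own connected undirected graph. They prove exponential convergence and an asymptotic solvability test, and they name directed graphs as a topic for future work. Other block-partitioned algorithms are given in \cite{HMS,Liu,SZL}.

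These results show that very small agents suffice, but they do not determine how much time such agents need. Let $D$ bound the diameters of the row and column graphs, and let $\nu=\min\{m,n\}$. A product with $A$ or $A^T$ takes $O(D)$ rounds on spanning trees, so conjugate gradients \cite{HS} terminate in $O(D\nu)$ rounds. We know of no better worst-case bound for arbitrary grid networks with scalar states. A similar product of a network factor and an iteration count is optimal for black-box distributed optimization \cite{Scaman}.

Faster methods are classical on the regular mesh, where systolic arrays solve full-rank least squares problems in $O(m+n)$ steps \cite{GK}. They extend to networks with one common undirected row graph and one common undirected column graph, because a connected graph can emulate a linear array \cite{Leighton}. However, they rely on operands arriving together. When the graphs differ, the row stream and the column stream reach an agent with unrelated delays, and a scalar-state agent cannot buffer the difference.

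The objective of this paper is to overcome this obstacle and to determine the worst-case time of the grid model up to logarithmic factors. We work with fixed synchronous networks under the assumptions of Section II. There are three contributions.

(1) On every grid network, scalar-state agents with exact arithmetic compute the minimum-norm least squares solution and decide solvability in $O((D+\nu\log D)\log2\nu)$ rounds. No condition on the rank or conditioning of $A$ is needed. The graphs may all be different, and they may be directed once routing tables are in place. For $m=n$, the worst-case guarantee falls from $O(n^2)$ to $O(n\log^2n)$. The main new tool is a constant-memory schedule that delivers a stream of numbers to all agents of a graph simultaneously.

(2) This speed is out of reach of linear algorithms with local coefficients, such as the discretized algorithm of \cite{HM}. For $m=n$ and $3\le D\le n/3$, there is a network on which they need $\Omega(Dn/\log n)$ rounds for constant accuracy, even with polynomially many states and time-varying gains.

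(3) For every $3\le D<\max\{m,n\}$, there is a network on which all deterministic exact arithmetic algorithms with constant-size messages need $\Omega(D+\nu)$ rounds. Hence the bound in (1) is worst-case optimal up to two logarithmic factors.

Section II formulates the problem. Section III develops the algorithms, Section IV gives the lower bounds, and Section V concludes. The longer proofs are in the appendices.

\section{Preliminaries and problem formulation}
Let $\mathcal I_n=\{1,\ldots,n\}$. We write $e_a$ for a standard basis vector, $1_k$ for the all-ones vector, $\col(\cdot)$ for a column stack, $\|\cdot\|$ for the Euclidean or spectral norm, and $M^+$ for the Moore--Penrose inverse. Logarithms are to base two, except for $\ln$.

Consider the equation
\begin{align}\label{eq}
Ax=b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m .
\end{align}
Its minimum-norm least squares solution $x^*=A^+b$ is the unique vector satisfying
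\begin{align}\label{normal}
A^T(Ax^*-b)=0,\qquad x^*\in\Image(A^T).
\end{align}

As in \cite{HM}, agent $ij$, with $i\in\mathcal I_m$ and $j\in\mathcal I_n$, knows scalars $A_{ij}$ and $b_{ij}$, where $b_i=\sum_jb_{ij}$. The agents of row $i$ communicate over a directed graph $\mathcal G^R_i$, and those of column $j$ over a directed graph $\mathcal G^c_j$. A row or column is called a \emph{line}.

\begin{Assumption}
The graph of every line is fixed and strongly connected, with diameter at most $D$, where $2\le D\le m+n$. Rounds are synchronous, and agent $ij$ knows $i,j,m,n,D$.
\end{Assumption}

\begin{Definition}
A word is a real number or an integer of $O(\log(m+n))$ bits. In a \emph{scalar-state algorithm}, each agent stores $O(1)$ words and broadcasts $O(1)$ words per round to its out-neighbors. It performs $O(1)$ arithmetic operations and comparisons per round and per received message. All these constants are absolute.
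\end{Definition}

Incoming messages are read one at a time, as in the evaluation of a Laplacian sum. No operation extracts the digits of a real number.

A \emph{frame} of a line with at least two agents consists of a spanning tree directed toward an agent $u$, a simple path of length $d\le D$ from $u$ to an agent $v$, and a spanning tree directed away from $v$. Both trees must have depth at most $2d$. Reversing all links of a frame gives a frame of the reversed graph.

\begin{Assumption}
A frame is chosen in each line. For each of its two lines, an agent knows $d$, its parent and depth in both trees, and its place on the path, if any.
\end{Assumption}

These $O(1)$ integers do not depend on $A$ or $b$. The next lemma is proved in Appendix A.

\begin{Lemma}
Under Assumption 1, a scalar-state algorithm establishes Assumption 2 in $O(D)$ rounds if the graphs are undirected, and in $O(D(m+n))$ rounds in general.
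\end{Lemma}

For the undirected networks of \cite{HM}, Assumption 2 can thus be dropped from every result below. For directed networks, it represents a one-time cost that is not included in our bounds.

The objective is that, after a finite number of rounds,

(i) every agent $ij$ holds $x^*_j$;

(ii) every agent holds $\|Ax^*-b\|^2$, and hence knows whether \eqref{eq} has an exact solution.

\section{Distributed algorithm design on arbitrary grid networks}
The network has enough memory for a constant number of whole matrices. We first show that it can multiply matrices quickly, and then reduce least squares to logarithmically many products.

\subsection{Simultaneous delivery and matrix products}
Let $p$ be the least power of two with $p\ge\log(4D)$, and let $\Lambda=12D$.

\begin{Lemma}
Under Assumptions 1 and 2, every line with at least $k$ agents can perform the following tasks by a scalar-state algorithm.

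(i) Suppose that its $l$th agent holds $a_l$ at time $t_0$, for $l\in\mathcal I_k$. Then every agent of the line obtains $a_l$ exactly at time $t_0+\Lambda+lp$.

(ii) Suppose that every agent of the line supplies a number at time $t_0+lp$, for $l\in\mathcal I_k$. Then the $l$th agent obtains the sum of the numbers supplied at that time within $\Lambda$ further rounds.
\end{Lemma}

The proof is given in Appendix B. The delivery times do not depend on the graph or on the place of the agent in it. Ordinary pipelining would achieve this only if agents near the source stored up to $D/p$ waiting numbers. In our schedule, each number instead splits repeatedly into a fast copy and a slow copy, so that the waiting takes place in transit. A one-round pause after each stage separates the stages modulo $p$ and keeps the load of each agent bounded. Signals of different speeds are a classical device in firing squad synchronization \cite{Waksman}, where a single event is synchronized.

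A matrix $X$ with at most $m$ rows and $n$ columns is \emph{stored} if agent $ij$ holds $X_{ij}$. Missing entries are treated as zero.

\begin{Lemma}
Suppose that Assumptions 1 and 2 hold, and let $X$ and $V$ be stored matrices of compatible sizes. If $V$ has $k\le\nu$ columns, a scalar-state algorithm stores $V^TX$ in $O(D+k\log D)$ rounds. The same holds for $XV^T$ if $V$ has $k\le\nu$ rows.
\end{Lemma}

\begin{IEEEproof}
Each row $i$ applies Lemma 2(i) to $V_{i1},\ldots,V_{ik}$. At time $t_0+\Lambda+lp$, agent $ij$ receives $V_{il}$ and supplies $V_{il}X_{ij}$ to the procedure of Lemma 2(ii) in column $j$. Agent $lj$ then obtains $\sum_iV_{il}X_{ij}$. This takes at most $2\Lambda+kp$ rounds. Exchanging rows and columns gives the second claim.
\end{IEEEproof}

The broadcast-and-sum pattern is that of \cite{SUMMA}, and Lemma 2 allows it to be pipelined without buffers. Taking $X=I$ gives transposition. Hence all products of $k\times k$ matrices and vectors have the cost in Lemma 3. A $2k\times2k$ matrix is handled as four stored blocks.

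\subsection{Distributed algorithm}
Fix $k\le\nu$. Let $Z$ be the $k\times k$ shift with $Ze_a=e_{a+1}$ for $a<k$ and $Ze_k=0$. Define $\Delta$ by $\Delta e_1=0$ and $\Delta e_{a+1}=ae_a$, and let $\Gamma=\text{diag}(1,\ldots,k)$. Let $J_\rho$ have entry $1$ where the two indices sum to $\rho+1$, and $0$ elsewhere. The agents generate these matrices from their indices and $\rho$.

For $M$ of order $k$ or $2k$, define
\begin{align*}
\Kr(M,v)=[v,Mv,\ldots,M^{k-1}v].
\end{align*}
Starting from $K_0=ve_1^T$ and $M_0=M$, this matrix is obtained after $\lceil\log k\rceil$ steps of
\begin{align}\label{doubling}
K_{l+1}=K_l+M_lK_l(Z^T)^{2^l},\qquad M_{l+1}=M_l^2 .
\end{align}

Let $G\in\mathbb R^{k\times k}$ be symmetric positive semidefinite, and let $c\in\Image(G)$. The procedure $\Solve(G,c)$ has four steps.

\emph{Step 1.} Compute
\begin{align}\label{step1}
K=\Kr(G,c),\quad H=K^TGK,\quad B=H^2,
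\end{align}
and $g=HK^Tc$.

\emph{Step 2.} With $f=ZHe_1$ and $f'=Z^THe_k$, set
\begin{align*}
(u_1,u_2,u_3,u_4)&=(f,\,-e_1,\,Hf',\,-He_k),\\
(v_1,v_2,v_3,v_4)&=(He_1,\,Hf,\,e_k,\,f').
\end{align*}
With $\hat B=\left[\begin{smallmatrix}B&\Delta\\0&B\end{smallmatrix}\right]$, compute $\pi\in\mathbb R^k$ from
\begin{align}\label{step2}
\pi^T={}&ke_k^TB\Kr(B,e_k)\notag\\
&+\sum_{l=1}^4[v_l^T,0]\,\hat B\Kr(\hat B,\col(0,u_l)).
\end{align}

\emph{Step 3.} Compute
\begin{align}\label{step3}
N=-\Gamma^{-1}\Kr(Z,Z\pi),\quad
\chi=-\Kr(N,\Gamma^{-1}\pi)1_k .
\end{align}

\emph{Step 4.} Let $\rho$ be the number of nonzero entries of $\chi$. If $\rho=0$, set $y=0$. Otherwise set
\begin{align}\label{step4}
y=-\chi_\rho^{-1}\Kr(B,g)J_\rho(e_1+Z\chi).
\end{align}
Return $Ky$.

Step 1 reduces the equation to a Hankel system. Step 2 computes the traces of $B,\ldots,B^k$, and Step 3 converts them into the characteristic polynomial of $B$. The next lemma is proved in Appendix C.

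\begin{Lemma}
The procedure returns $G^+c$. Under Assumptions 1 and 2, with $G$ and $c$ stored, it is a scalar-state algorithm taking $O((D+k\log D)\log2k)$ rounds.
\end{Lemma}

The complete algorithm is
\begin{align}\label{alg}
x=\begin{cases}
\Solve(A^TA,\,A^Tb),& m\ge n,\\
A^T\Solve((AA^T)^2,\,AA^Tb),& m<n.
\end{cases}
\end{align}

\begin{Theorem}
Suppose that Assumptions 1 and 2 hold and that arithmetic is exact. For every $A$ and $b$, the deterministic scalar-state algorithm \eqref{alg} achieves objectives (i) and (ii) in
\begin{align*}
O\big((D+\nu\log D)\log2\nu\big)
\end{align*}
rounds, where $\nu=\min\{m,n\}$.
\end{Theorem}

\begin{IEEEproof}
Lemma 2(ii) with $k=1$ stores $b$. By Lemma 3, the arguments of $\Solve$, which have order $\nu$, are stored in $O(D+\nu\log D)$ rounds. They satisfy the hypotheses of Lemma 4. The result is $x^*$, because
\begin{align*}
A^+=(A^TA)^+A^T=A^T((AA^T)^2)^+AA^T .
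\end{align*}
One more product stores $(x^*)^T$ in the first row, and each column broadcasts its entry. Two products with $k=1$ give $Ax^*-b$ and its squared norm. The latter is broadcast along the first row and then along all columns.
\end{IEEEproof}

The dimension $\nu$ can be replaced by the rank, and exact arithmetic can be replaced by short words. Both variants are proved in Appendix D.

\begin{Theorem}
Suppose that Assumptions 1 and 2 hold.

(i) Let $r=\max\{1,\rank A\}$, which the agents need not know. In exact arithmetic, a randomized scalar-state algorithm always achieves objectives (i) and (ii). With probability at least $1-1/(mn)$, it takes $O((D\log2r+r\log D)\log2r)$ rounds.

(ii) Suppose that $\|A\|$, $\|b\|$ and all $|b_{ij}|$ are at most $1$, and that the nonzero singular values of $A$ are at least $1/\kappa$. Let $\kappa\ge2$ and $0<\varepsilon\le1/2$ be known. A deterministic scalar-state algorithm with fixed-point words of $O(\log(mn\kappa/\varepsilon))$ bits computes $x$ with $\|x-x^*\|\le\varepsilon$ in
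\begin{align*}
O\big((D+\nu\log D)(\log\kappa+\log\log(2/\varepsilon))\big)
\end{align*}
rounds.
\end{Theorem}

\begin{Remark}
The algebraic ideas come from parallel linear algebra. Recursion \eqref{doubling} is used in \cite{KG}, traces and Newton's identities in \cite{Csanky}, and Krylov reductions and Toeplitz structure in \cite{KP,Pan}. Here they are arranged to need no pivoting, no randomization and only $O(1)$ stored matrices, even for singular $G$. Theorem 2 uses random range finding \cite{HMT} and a form of the Schulz iteration \cite{Schulz}. Lemma 2 is what makes these tools available on every grid network.
\end{Remark}

\begin{Remark}
Compared with \cite{HM}, the algorithm terminates, has no step size, and decides solvability in finite time. In exchange, it uses a clock, indices and a larger constant number of states, and it transmits entries of $A$. No numerical stability is claimed for $\Solve$. Theorem 2(ii) is the version intended for finite precision.
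\end{Remark}

\subsection{Example}
Consider the equations $x_1=1$, $x_2=1$ and $x_2=0$. Then $G=\text{diag}(1,2)$ and $c=\col(1,1)$. Step 1 gives
\begin{align*}
K=\begin{bmatrix}1&1\\1&2\end{bmatrix},\quad
H=\begin{bmatrix}3&5\\5&9\end{bmatrix},\quad
B=\begin{bmatrix}34&60\\60&106\end{bmatrix},
\end{align*}
and $g=\col(21,37)$. Steps 2 and 3 give $\pi=\col(140,19592)$ and $\chi=\col(-140,4)$. Hence $y=\col(3/2,-1/2)$ and $x^*=\col(1,1/2)$. The squared residual is $1/2$, so the equations have no exact solution.

\section{Lower bounds on the number of rounds}
In this section, the agents may know the entire network.

\subsection{Linear algorithms}
Let $\omega_v$ denote the two scalars known to agent $v$, and let $\mathcal N_v$ be its set of in-neighbors. A \emph{linear algorithm of order $q$} has states $s_v(t)\in\mathbb R^q$, with $s_v(0)=g_v(0,\omega_v)$ and
\begin{align}\label{linear}
s_v(t)=\sum_{u\in\mathcal N_v\cup\{v\}}F_{vu}(t,\omega_v)s_u(t-1)+g_v(t,\omega_v).
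\end{align}
The functions $F_{vu}$ and $g_v$ are arbitrary. The first entry of $s_{ij}(t)$ is the estimate of $x_j^*$. The class contains the Euler discretization of the grid algorithm in \cite{HM}. It also contains gradient tracking and Chebyshev schemes whose gains are chosen from the network and from prior bounds on $A$.

\begin{Theorem}
Let $m=n$ and $3\le D\le n/3$. There is an undirected grid network satisfying Assumption 1 with the following property. Suppose that, for $b=e_1$, a linear algorithm of order $q$ has all errors at most $1/2$ at time $T$, for every nonsingular $A$ with entries in $\{0,\pm1,2\}$ and condition number at most $8n$. Then
\begin{align}\label{linbound}
T\ge D\left(\frac{n/3-3}{\log(3qn^4)}-2\right).
\end{align}
\end{Theorem}

The proof, given in Appendix E, combines approximate rank with a count of crossings in the spirit of \cite{AM}.

\begin{Remark}
For $D=\lfloor n/3\rfloor$ and polynomial $q$, the bound \eqref{linbound} is $\Omega(n^2/\log n)$. After scaling, Theorem 2(ii) solves the same problems on the same network in $O(n\log^2n)$ rounds, with $O(\log n)$ bits per agent. The separation therefore does not depend on exact real arithmetic.
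\end{Remark}

\subsection{General algorithms}
An \emph{arithmetic algorithm} is a deterministic algorithm that sends $O(1)$ words per link and round. Its memory is unlimited. The number of arithmetic operations and comparisons per round is bounded by an arbitrary function of $m$ and $n$.

\begin{Theorem}
Consider arithmetic algorithms that achieve objective (i) within $T$ rounds for all data.

(i) Let $m=n$ be sufficiently large. If the agents can be split into two sets, each of size at least $n^2/3$, with $\beta$ links between them, then $T=\Omega(n^2/\beta)$.

(ii) For all $m$, $n$ and $3\le D<\max\{m,n\}$, there is an undirected grid network satisfying Assumption 1 on which $T=\Omega(D+\nu)$.
\end{Theorem}

The proof is given in Appendix F.

\begin{Remark}
By part (i), Theorem 1 is optimal within a factor $O(\log^2n)$ on each square network having such a cut with $\beta=O(n)$. Examples are the mesh, the directed torus, and networks whose rows share a binary tree. The cut method follows \cite{Thompson}, and the model of real messages follows \cite{Abelson}. Quadratic two-party bounds for linear equations appear in \cite{LT} for a restricted class of protocols, and in \cite{LSWW} over finite fields. Since a cut of the grid can divide the entries arbitrarily, we prove the bound that we need directly.
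\end{Remark}

\section{Conclusion}
On fixed synchronous grid networks, with routing tables in the directed case, the worst-case time for exact least squares is $D+\min\{m,n\}$ up to two logarithmic factors. A constant number of scalar states suffices to attain it. On some square networks, linear algorithms of polynomial order need nearly the product of these two quantities. It remains open whether the logarithmic factors can be removed, whether directed networks can be configured as quickly, and what is possible under arbitrary switching.

\appendices
\section{Proof of Lemma 1}
A flood or a maximum consensus in a line takes $D$ rounds and $O(1)$ words per agent. Ties are broken by index, and all lines work in parallel.

In an undirected line, let $v$ be the first agent. A flood from $v$ gives a breadth-first tree. A maximum consensus gives its depth $d$ and a deepest agent $u$. A flood from $u$ gives a tree of depth at most $2d$, and a token sent from $u$ to $v$ along the first tree marks the path.

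In a directed line, each agent in turn starts a flood, followed by a maximum consensus on the arrival times. This finds a pair $u,v$ at maximal distance $d$. A flood from $v$ gives the tree directed away from $v$. Next, each agent in turn starts a flood whose copies record their first hop. Then $u$ and $v$ each flood back the arrival time and first hop of the earliest copy that they received. This gives shortest-path trees toward $u$ and toward $v$. A token sent from $u$ along the latter marks the path. All depths are at most $d$, and $O(m+n)$ floods are used.

\section{Proof of Lemma 2}
A line with one agent is trivial. Otherwise, choose $L=2^h$ with $2d<L\le4d$. Then $h\le p$ and $h\le2D$.

\emph{1) A virtual tree.} Form a path with positions $0,\ldots,L-1$. Assign position $z$ to the agent at place $\lfloor zd/(L-1)\rfloor$ on the path from $u$ to $v$. Consecutive positions belong to equal or consecutive agents, and each agent receives at most four positions.

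At position $L-1$, which belongs to $v$, attach the tree directed away from $v$. A node of depth $\delta$ has position $L-1+\delta\le2L-2$. Each agent now hosts at most five nodes. A packet that advances by one position is copied to all children of its node, and is discarded if there are none.

\emph{2) One number.} Suppose that a number is at position $0$ at time $0$. For $s\in\mathcal I_h$, define
\begin{align*}
w_s&=L/2^s,\qquad \theta_s=2L-4w_s+s-1,\\
S_s&=\{L-2w_s+2w_sa:\ 0\le a<2^{s-1}\}.
\end{align*}
Stage $s$ starts at time $\theta_s$ with one fast and one slow packet at every position $o\in S_s$. At age $\tau\in\{0,\ldots,2w_s\}$, that is, at time $\theta_s+\tau$, they are at
\begin{align}\label{speeds}
o+\tau\qquad\text{and}\qquad o+\lfloor\tau/2\rfloor,
\end{align}
respectively. Their final positions form the set
\begin{align*}
\{L-w_s+w_sa:\ 0\le a<2^s\}.
\end{align*}
For $s<h$, this set is $S_{s+1}$. Each packet stays in place for one round and then splits into the two packets of the next stage. This is consistent, since $\theta_1=0$, $S_1=\{0\}$ and $\theta_{s+1}=\theta_s+2w_s+1$.

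For $s=h$, the final positions are $L-1,\ldots,2L-2$. Thus all agents obtain the number at the same time $\lambda=2L+h-3\le10D$.

\emph{3) The stream.} The owner of $a_l$ sends it along the tree toward $u$, timed to arrive at $t_l=t_0+\Lambda-\lambda+lp$. This is possible because $\Lambda-\lambda\ge2D$ bounds the depth of that tree. At time $t$, an agent of depth $\delta$ relays only the number due at $t+\delta$. At time $t_l$, the schedule of part 2 starts for $a_l$. It ends at $t_0+\Lambda+lp$, as required.

\emph{4) Memory.} Shift time so that $t_l=lp$, and fix a position $z$ and a time $t$. We show that a node at position $z$ holds at most eight packets.

Call stage $s$ long if $2w_s\ge p$. Then $p$ divides $2w_s$, which divides every element of $S_s$. Also $\theta_s\equiv s-1\pmod p$. A packet of this stage and of age $\tau$ therefore satisfies $t\equiv s-1+\tau\pmod p$. By \eqref{speeds}, modulo $p$,
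\begin{align*}
s-1\equiv\begin{cases}
t-z,&\text{fast packet},\\
t-2z,&\text{slow packet, $\tau$ even},\\
t-2z-1,&\text{slow packet, $\tau$ odd}.
\end{cases}
\end{align*}
Since $h\le p$, each case determines $s$. In the first case, $\tau\equiv z\pmod{2w_s}$ leaves at most two ages. In each other case, $\lfloor\tau/2\rfloor\equiv z\pmod{2w_s}$ leaves at most one. The stage, speed and age determine $l$ and $o$. Hence the long stages contribute at most four packets.

The remaining stages are consecutive, and their values $2w_s$ are distinct powers of two below $p$. Together they last fewer than $2p$ rounds, so at most two numbers are in these stages at time $t$. Each has at most one fast and one slow packet at $z$. They contribute at most four more packets.

A packet carries the tag $(l,s,w_s,o,\tau,\text{speed})$, which determines its next move. Each agent broadcasts its packets together with its own index and those of its parents. A receiver keeps only the packets destined for its nodes. This proves (i).

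\emph{5) Sums.} Take the schedule of part 2 for the reversed frame, and run it backward in time. It then uses links of the original graph. In the forward schedule, every packet after time $0$ has a unique predecessor, whose tag is computed from its own in $O(1)$ operations. In particular, at the start of stage $s>1$, the predecessor is fast exactly when $2w_{s-1}$ divides $o$.

Each agent places its supplied number in the packet that would have made its delivery. Every packet is passed to its predecessor, and packets reaching the same node with the same tag are added as they are read. Absent packets count as zero, and the two packets at time $0$ are added at the end. Each supplied number reaches position $0$ exactly once, after $\lambda$ rounds.

Successive rounds of supply are $p$ apart, so the bound of part 4 still holds. Position $0$ of the reversed frame belongs to $v$. This agent sends each sum down the tree directed away from $v$, and the $l$th agent keeps the $l$th sum. An agent relays at most one sum at a time, and the total delay is at most $\lambda+2D\le\Lambda$. This proves (ii).

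\section{Proof of Lemma 4}
Firstly, we show that $\pi_t=\tr B^t$ for $t\in\mathcal I_k$. Since $H_{aa'}=c^TG^{a+a'-1}c$ depends only on $a+a'$, a comparison of entries gives
\begin{align*}
ZH-HZ^T&=fe_1^T-e_1f^T,\\
Z^TH-HZ&=f'e_k^T-e_kf'^T .
\end{align*}
Multiply the first identity by $H$ on the right and the second by $H$ on the left. Their sum is $ZB-BZ=\sum_lu_lv_l^T$. By telescoping,
\begin{align*}
ZB^t-B^tZ=\sum_{l=1}^4\sum_{a=0}^{t-1}B^au_lv_l^TB^{t-1-a}.
\end{align*}
Moreover, $\Delta Z-Z\Delta=I-ke_ke_k^T$. Therefore
\begin{align*}
\tr B^t-ke_k^TB^te_k&=\tr\big(\Delta(ZB^t-B^tZ)\big)\\
&=\sum_{l=1}^4v_l^T\Big(\sum_{a=0}^{t-1}B^{t-1-a}\Delta B^a\Big)u_l .
\end{align*}
The inner sum is the upper right block of $\hat B^t$, so the claim follows from \eqref{step2}.

Secondly, write $\det(I-sB)=1+\sum_{t=1}^k\tilde\chi_ts^t$. Newton's identities state that
\begin{align*}
t\tilde\chi_t+\sum_{a<t}\pi_{t-a}\tilde\chi_a=-\pi_t .
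\end{align*}
Equivalently, $(I-N)\tilde\chi=-\Gamma^{-1}\pi$. Since $N$ is strictly lower triangular, \eqref{step3} gives $\chi=\tilde\chi$.

As $B$ is symmetric positive semidefinite, $\chi_t\ne0$ exactly when $t\le\rank B$. Thus $\rho=\rank B$, and
\begin{align*}
B^\rho+\chi_1B^{\rho-1}+\cdots+\chi_\rho I
\end{align*}
vanishes on $\Image(B)$. Since $g\in\Image(H)=\Image(B)$, the vector \eqref{step4} satisfies $By=g$. This also holds when $\rho=0$.

Thirdly, $\Image(K)$ is invariant under $G$ and is contained in $\Image(G)$. Hence $G$ is positive definite on $\Image(K)$, and $G^+c=Ky^*$ for some $y^*$. Then $Hy^*=K^Tc$ and $By^*=g$. It follows that $H^2(y-y^*)=0$, and so $H(y-y^*)=0$. Consequently
\begin{align*}
(K(y-y^*))^TG\,K(y-y^*)=0,
\end{align*}
which gives $Ky=Ky^*=G^+c$.

Finally, the procedure calls \eqref{doubling} a constant number of times. It otherwise uses $O(1)$ products and entrywise operations, and it keeps $O(1)$ matrices at a time. The scalars $\rho$ and $\chi_\rho$ are summed and distributed by products with the all-ones matrix. Lemma 3 gives the stated cost.

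\section{Proof of Theorem 2}
(i) For $k=1,2,4,\ldots$ not exceeding $\nu$, draw a stored matrix $S\in\mathbb R^{m\times k}$ with independent entries uniform in $\mathcal I_{(mn)^2}$. Compute
\begin{align*}
R=S^TA,\quad C=AR^T,\quad x=R^T\Solve(C^TC,C^Tb).
\end{align*}
Stop if $\|A^T(Ax-b)\|^2=0$, and distribute the outputs as in Theorem 1. If no trial succeeds, run \eqref{alg}. Since $x\in\Image(A^T)$, every accepted vector equals $x^*$ by \eqref{normal}. A trial costs $O((D+k\log D)\log2k)$ rounds.

If $A=0$, the first trial succeeds. Otherwise, for $k\ge r$, some minor of $S^TA$ of order $r$ is a nonzero polynomial of degree $r$ in $S$. By the Schwartz--Zippel bound \cite{Schwartz}, it vanishes with probability at most $r/(mn)^2\le1/(mn)$. When it does not vanish, $\Image(R^T)=\Image(A^T)$. The vector $x$ minimizes the residual over this space, so the trial succeeds.

The first power of two with $k\ge r$ is below $2r$. If it exceeds $\nu$, then $\nu<2r$ and \eqref{alg} is within the claimed cost. Summing over the trials proves (i).

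(ii) If $m\ge n$, let $E_0=I-A^TA$ and $w_0=A^Tb$. Otherwise let $E_0=I-AA^T$ and $w_0=b$. Perform $s=\lceil\log(\kappa^2\ln(2\kappa/\varepsilon))\rceil$ steps of
\begin{align*}
w_{l+1}=w_l+E_lw_l,\qquad E_{l+1}=E_l^2,
\end{align*}
and output $w_s$ or $A^Tw_s$, respectively. Lemma 3 gives the number of rounds. In exact arithmetic, the output is $\sum_{t<2^s}(I-A^TA)^tA^Tb$. By the singular value decomposition, its distance from $x^*$ is at most $\kappa\exp(-2^s/\kappa^2)\le\varepsilon/2$.

Now round the inputs and each product of two scalars to a multiple of a power of two $\eta$. Additions are exact. Let $\delta=4(m+n)^2\eta$, and choose the largest $\eta$ with $\delta\le\varepsilon8^{-s-1}$. The initial errors, and the new error in each matrix product, have norm at most $\delta$.

Let $\alpha_l$ and $\gamma_l$ be the norms of the errors in $E_l$ and $w_l$. The exact quantities satisfy $\|E_l\|\le1$ and $\|w_l\|\le2^l$. As long as $\alpha_l\le1$,
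\begin{align*}
\alpha_{l+1}\le3\alpha_l+\delta,\qquad
\gamma_{l+1}\le3\gamma_l+2^l\alpha_l+\delta .
\end{align*}
By induction, $\alpha_l\le4^l\delta\le1$ and $\gamma_l\le8^l\delta$. The rounding error of the output is at most $4\cdot8^s\delta\le\varepsilon/2$. All partial sums are $O((m+n)2^s)$ in magnitude, which gives the stated word length.

\section{Proof of Theorem 3}
\emph{1) The network.} All column graphs are stars. All row graphs are the same tree on the column indices: a path with $D-1$ vertices, with the other vertices attached as leaves to its two ends as evenly as possible. Call the two groups of leaf columns \emph{left} and \emph{right}. Each has at least $k+1$ columns, where $k=\lfloor n/3\rfloor-1$. Column links preserve the column index, so every walk between a left agent and a right agent has length at least $D$.

\emph{2) The equations.} For $\alpha,\alpha'\in\{0,1\}^k$, take $y_0=1$ as the first equation. For $l\in\mathcal I_k$, add
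\begin{align*}
z_l-\alpha_ly_{l-1}=0,\qquad y_l-y_{l-1}+2\alpha'_lz_l=0 .
\end{align*}
The remaining equations set the remaining unknowns to zero. Place the unknowns $y_l$ in left columns and $z_l$ in right columns, and fix the splitting of $b$. Then only left agents have data depending on $\alpha$, and only right agents have data depending on $\alpha'$.

Up to permutations, $A$ is unit triangular. Its absolute row and column sums are at most $4$, and substitution shows that the entries of $A^{-1}$ have magnitude at most $2$. Its condition number is thus at most $8n$. Also $y_k=(-1)^{\alpha^T\alpha'}$.

\emph{3) A lower bound on rank.} Fix an agent estimating $y_k$. Let $O$ be the $2^k\times2^k$ matrix of its estimates at time $T$, indexed by $(\alpha,\alpha')$. It is entrywise within $1/2$ of a Hadamard matrix, all of whose singular values equal $2^{k/2}$. The Eckart--Young theorem gives
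\begin{align*}
(2^k-\rank O)\,2^k\le4^k/4,
\end{align*}
and hence $\rank O\ge2^{k-1}$.

\emph{4) An upper bound on rank.} Expand \eqref{linear} over the $W=(T+1)n^2q$ vertices of the form (time, agent, state coordinate). The estimate is a sum over walks ending at a fixed vertex. The weight of a walk is a product with one factor per vertex. This factor is an entry of $g_v$ or $F_{vu}$, so it depends only on the data of the agent at that vertex.

Cut each walk into segments. The first is the longest initial part avoiding right agents, and may be empty. The second is the longest following part avoiding left agents, and so on alternately. The segments after the first start alternately at right and left agents. Hence there are at most $2+T/D$ segments.

Record the last vertex of each segment, using a blank for an empty or missing segment. There are at most $(W+1)^{2+T/D}$ records. Given a record, the segments can be chosen independently. Indeed, the conditions on a segment concern only its preceding vertex, its starting side, the side it avoids and its last vertex. Odd segments have weights depending only on $\alpha$, and even segments only on $\alpha'$. Each record therefore contributes a matrix of rank at most one. It follows that
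\begin{align*}
(2+T/D)\log(W+1)\ge k-1\ge n/3-3 .
\end{align*}
If $T\le n^2$, then $W+1\le3qn^4$ and \eqref{linbound} follows. If $T>n^2$, then \eqref{linbound} is immediate.

\section{Proof of Theorem 4}
For $P\subseteq\mathcal I_k^2$, let $\mathbb R^P$ be the space of $k\times k$ matrices supported on $P$.

\begin{Lemma}
Let $k$ be even. Suppose that every $(k/2)\times(k/2)$ submatrix contains at least $\sigma\ge1$ positions of $P$ and at least $\sigma$ positions of $Q$. Let $(X,Y)$ range over a nonempty open subset of $\mathbb R^P\times\mathbb R^Q$ on which $x=(I+X+Y)^{-1}1_k$ exists and has no zero entry. Let each of the real messages $\mu_1,\ldots,\mu_C$ be a smooth function of the earlier messages and of either $X$ or $Y$. If the messages include all entries of $x$, then $C\ge\sigma-k$.
\end{Lemma}

\begin{IEEEproof}
Let $z=(x,Xx)=(x,1_k-(I+Y)x)$. Define the complementary subspaces
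\begin{align*}
\mathcal A_X=\{(\xi,X\xi)\},\qquad
\mathcal B_Y=\{(\xi,-(I+Y)\xi)\}
\end{align*}
of $\mathbb R^{2k}$. The differential $dz$ maps variations of $X$ into $\mathcal B_Y$, and variations of $Y$ into $\mathcal A_X$.

Let $\mathcal K_t$ be the common kernel of $d\mu_1,\ldots,d\mu_t$. On $\mathcal K_{t-1}$, the form $d\mu_t$ involves only one of the two variations. By induction, $\mathcal K_t$ is a product of subspaces of $\mathbb R^P$ and $\mathbb R^Q$. Hence $\mathcal T_t=dz(\mathcal K_t)$ satisfies
\begin{align}\label{split}
\mathcal T_t=(\mathcal T_t\cap\mathcal A_X)\oplus(\mathcal T_t\cap\mathcal B_Y).
\end{align}
Shrink the open set so that all $\mathcal K_t$ and $\mathcal T_t$ have constant dimension.

We have $dx=-(I+X+Y)^{-1}(\delta X+\delta Y)x$. Each of $P$ and $Q$ meets more than $k/2$ rows, and $x$ has no zero entry. Thus both summands of $\mathcal T_0$ have dimension greater than $k/2$. On the other hand, $dx=0$ on $\mathcal K_C$, so $\dim\mathcal T_C\le k$. Each message lowers the dimension by at most one. Therefore $\dim\mathcal T_t=k$ for some $t\le C$.

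By the constant rank theorem, $z$ maps a small piece of a level set of $(\mu_1,\ldots,\mu_t)$ onto a manifold of dimension $k$. Let $\Phi$ be a fiber of this map. Its codimension in $\mathbb R^P\times\mathbb R^Q$ is at most $t+k$. Along $\Phi$, the space $\mathcal T_t$ is one fixed tangent space of the image. Write it as the column space of $\col(T_1,T_2)$, with square blocks.

The two dimensions in \eqref{split} are upper semicontinuous on $\Phi$ and sum to $k$, so they are locally constant. Suppose that $a=\dim(\mathcal T_t\cap\mathcal A_X)\ge k/2$. The other case is the same with $-(I+Y)$ in place of $X$. Then $F=T_2-XT_1$ has locally constant corank $a$ on $\Phi$. Differentiating shows that every tangent vector of $\Phi$ satisfies
\begin{align}\label{conormal}
u^T\delta X\,v=0,\qquad u\in\ker F^T,\quad v\in T_1\ker F .
\end{align}
Both spaces have dimension $a$, because $T_1$ is injective on $\ker F$. Choose index sets $\mathcal R,\mathcal C$ of size $a$, and bases $(u_i)_{i\in\mathcal R}$ and $(v_j)_{j\in\mathcal C}$ that restrict to the standard bases on these sets.

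Let $(i,j)\in P\cap(\mathcal R\times\mathcal C)$. Among the variables indexed by $\mathcal R\times\mathcal C$, condition \eqref{conormal} for $(u_i,v_j)$ involves only $\delta X_{ij}$. This gives at least $\sigma$ independent conditions, so $\sigma\le t+k$.
\end{IEEEproof}

\emph{Proof of (i).} Let $k_0$ be the largest power of two not exceeding $n/12$. By averaging, some $k_0\times k_0$ submatrix has density at least $1/3$ of agents from the first set. Deleting its rows and columns removes at most $n^2/6$ agents. Hence the remainder contains a $k_0\times k_0$ submatrix with density at least $1/6$ of agents from the second set.

Suppose that one of these two blocks has density $\delta$, and has a submatrix of half its order with density below $\delta/2$. One of the three complementary quadrants then has density at least $7\delta/6$. Replace the block by that quadrant, and replace the other block by its densest quadrant. Since $(7/6)^{12}>6$, this happens at most $22$ times. We obtain two blocks of order $k\ge2^{-22}k_0$, with disjoint rows and disjoint columns. Their patterns $P$ and $Q$ satisfy the hypothesis of Lemma 5 with $\sigma=k^2/48$.

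After permuting rows and columns, consider
\begin{align*}
\begin{bmatrix}X&0&-I\\ I&Y&I\\ I&-I&0\end{bmatrix}
\begin{bmatrix}x\\x'\\w\end{bmatrix}
=\begin{bmatrix}0\\1_k\\0\end{bmatrix},
\end{align*}
completed by an identity block, with $X\in\mathbb R^P$ and $Y\in\mathbb R^Q$ near zero. The system is nonsingular, and $x=(I+X+Y)^{-1}1_k$ has no zero entry. The first set of agents holds $X$, the second holds $Y$, and all other data are constant.

Go through the finitely many comparisons of the algorithm in order. Each tests a rational function, which either vanishes on the current open set or has constant sign on a smaller one. On the final open set, all branches are fixed. The $O(\beta T)$ words crossing the cut are then messages as in Lemma 5. Append $k$ messages announcing $x$. The lemma gives $O(\beta T)+k\ge k^2/48-k$, which proves (i).

\emph{Proof of (ii).} Let $m\ge n$, and let all row graphs be stars. The case $m<n$ is obtained by exchanging the roles of the row and column graphs, with the same arguments.

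First let all column graphs be one tree of diameter $D$, with rows $i$ and $i'$ at distance $D$. For $A=e_ie_1^T$, agent $i'1$ must output $b_i$, which depends on $b_{i1}$. Thus $T\ge D$.

Next let all column graphs be one tree formed by two stars with adjacent centers. Choose its central edge to divide the first $n$ rows as evenly as possible. These central edges form a cut with $2n$ links. Set the data in the other rows to zero. The proof of (i), applied to the top $n\times n$ block, gives $T=\Omega(n)$ for large $n$. One of the two networks therefore has $T=\Omega(D+\nu)$.

\end{document}
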